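\documentclass{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Large Deviations and Condensation for\\
Fractional Brownian Fields with Small $L^p$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study fractional Brownian motion on $[0,1]^d$ and its periodic
  analogue, for any Hurst index in $(0,1)$, conditioned on
  $\int|X|^p\le\eps$, where $1\le p<\infty$.  The main result is a
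  Schilder-type theorem for the conditioned field as $\eps\downarrow0$.
  It has an explicit, $\eps$-dependent action and holds in the uniform
  norm at every speed $v\gg\log(1/\eps)$.  We then find the typical size
  of the maximum and, for $1<p<q<\infty$, of the $L^q$-norm.  We also
  obtain their logarithmic upper tails, at all levels which exceed the
  typical size by a diverging factor for the maximum and by at least a
  fixed factor for the $L^q$-norm.  These tails are produced by a single
  spike and are given by sharp Gagliardo--Nirenberg constants.  As an
  application we locate a first-order phase transition for subcritical
  focusing Gibbs measures in the limit of small cut-off.  For the cubic
  Schr\"odinger equation on the circle, the share of the mass carried by
  the soliton jumps from $0$ to~$2/3$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

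\section{Introduction}

The theory of small deviations \citep[surveyed in][]{LS01} estimates the
probability that a Gaussian process has a small norm.  Much less is known
about the shape of the process when this happens.  \citet{Vo09} combined
De~Bruijn's Tauberian theorem with an explicit Laplace transform to prove
a large deviation principle (LDP) for Brownian motion with small
$L^2$-norm, in the topology of pointwise convergence.  His rate function
is infinite at every non-zero continuous path.  We show that it is one
consequence of a theorem in the uniform norm, which requires neither the
Markov property nor a Hilbert norm.

Fix integers $d,n\ge1$ and numbers $H\in(0,1)$ and $p\in[1,\infty)$.  Let
$\varphi(\xi)=c_{d,H}|\xi|^{-d-2H}$ be normalised by
$(2\pi)^{-d}\int|\e^{i\xi\cdot x}-1|^2\varphi(\xi)\,d\xi=|x|^{2H}$.  Let
$X$ be a continuous, centred Gaussian field with values in $\R^n$, whose
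components are independent copies of one of the following.
\begin{itemize}
\item[(F)] Fractional Brownian motion on $\R^d$, which vanishes at the
  origin and whose increments have variance $|x-y|^{2H}$.
\item[(P)] The periodic field with covariance
  $1+\sum_{\xi\in2\pi\Z^d\setminus\{0\}}\varphi(\xi)\e^{i\xi\cdot(x-y)}$.
\end{itemize}
Norms are taken over $D=[0,1]^d$, which is regarded as a torus in
case~(P).  We put $X^L(x)=L^HX(x/L)$.  In both cases the increments of a
component of $X^L$ have variance at most $C|x-y|^{2H}$, and this variance
tends to $|x-y|^{2H}$ as $L\to\infty$; in case~(P) it is a Riemann sum.
Our object of study is
\[
  P_\eps=P\bigl(\,\cdot\bigm|\|X\|_p^p\le\eps\bigr),
\]
and the relevant exponents are given by
\[
  \beta=\frac{d}{pH},\qquad \frac1\alpha=\frac1\beta+1,\qquad
  \frac1\nu=\frac\alpha2+\frac{1-\alpha}p .
\]

We use Anderson's inequality, the log-concavity of Gaussian measures
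\citep{Bo74}, and the correlation inequality $P(K\cap K')\ge P(K)P(K')$
for symmetric convex sets \citep{Ro14}.  The last of these gives
\begin{equation}\label{dom}
  P_\eps(X\notin K)\le P(X\notin K)\qquad\text{for symmetric convex $K$.}
\end{equation}
We also need the existence of small ball constants.  For a single norm
and scalar fractional Brownian motion on an interval, this is contained
in \citet{LS05}.  The version below follows by a standard subadditivity
argument.

\begin{theorem}\label{small}
  Let $p<q<\infty$.  For $0<s<\infty$ and $0<t\le\infty$ the limit
  \[
    \Sigma(s,t)=-\lim_{\eps\downarrow0}\eps^\beta\log
      P\bigl(\|X\|_p\le s\eps^{1/p},\ \|X\|_q\le t\eps^{1/p}\bigr)
  \]
  exists, is finite, and is the same in cases (F) and (P).  Moreover
  $\kappa=\Sigma(1,\infty)>0$.
\end{theorem}

\begin{proof}
With $L^d=\eps^{-\beta}$, the event says that the volume-normalised norms
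of $X^L$ on $[0,L]^d$ are at most $s$ and $t$.  Write
$\underline\Sigma$ and $\overline\Sigma$ for the lower and upper limits.
Choose a real, radial $\varrho\in C_c^\infty$ with
$\varphi(\xi)=\int_0^\infty u^{d+2H-1}|\hat\varrho(u\xi)|^2du$ and split
the integral at $u=R$.  This gives independent fields $Z$ and $Z'$ with
$X^L=Z-Z(0)+Z'$ in case~(F) and $X^L=Z+Z'$ in case~(P).  Here $Z$ is
stationary, with variance $cR^{2H}$ and range of dependence $CR$, and
$E|Z'(x)-Z'(y)|^2\le CR^{2H-2}|x-y|^2$.  On cubes of side $L-CR$ the law
of $Z$ is the same in both cases.

Tile $[0,L]^d$ by cubes of a fixed side, and cover the remainder by
$O(L^{d-1})$ unit cubes on which we require $|Z|\le\min(s,t)$.  The
correlation inequality then shows that the limit $\Sigma_R(s,t)$ exists
for the non-periodic field $Z$.  It is convex in $(s,t)$ by
log-concavity, and increasing in $R$ by Anderson's inequality.

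A centred Gaussian field on $[0,L]^d$ whose increments have variance at
most $K^2|x-y|^{2h}$ oscillates by at most $\delta\le KL^h$ with
probability at least $\exp(-CL^d(K/\delta)^{d/h})$
\citep[see][]{Ta93,LS01}.  By the correlation inequality, confining
$Z(0)$, $Z'(0)$ or $X^L(0)$ to a fixed ball costs at most a power of $L$.
Thus $\overline\Sigma<\infty$ and, using Anderson's inequality for the
first bound,
\[
  \Sigma_R(s+\delta,t+\delta)\le\underline\Sigma(s,t)
  \le\overline\Sigma(s,t)
  \le\Sigma_R(s-\delta,t-\delta)+C(R^{H-1}/\delta)^d .
\]
The function $\sup_R\Sigma_R$ is finite and convex, and hence continuous;
the same holds for $t=\infty$.  Letting $R\to\infty$ and then
$\delta\downarrow0$ proves convergence.  Finally, cubes of side $R$ on
which $Z$ is independent fill a fixed proportion of the volume, and so
Cram\'er's theorem gives $\Sigma_R(2,\infty)>0$ for large~$R$.
\end{proof}

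Since $-\log P(\|X\|_p^p\le\eps)$ is convex in $\eps$, the monotone
density theorem \citep[section~1.7]{BGT87} allows us to differentiate its
asymptotics.  Consequently
\begin{equation}\label{ratio}
  \log\frac{P(\|X\|_p^p\le\eps)}{P(\|X\|_p^p\le\eps')}
  \sim\kappa\bigl(\eps'^{-\beta}-\eps^{-\beta}\bigr)
  \qquad\text{as $\eps\downarrow0$, uniformly in $0<\eps'<\eps$.}
\end{equation}

Section~2 contains the main result, a version of Schilder's theorem for
$P_\eps$ at all speeds $v\gg\log(1/\eps)$.  In section~3 we determine how
large the stronger norms are on a small $L^p$-ball.  The maximum is
asymptotic to a constant times $\eps^{1/p}(\log1/\eps)^{1/\nu}$.  For
$1<p<q<\infty$ the $L^q$-norm is asymptotic to a constant times
$\eps^{1/p}$, and any excess by a fixed factor condenses into one
extremal function of a Gagliardo--Nirenberg inequality.  We also extend
the LDP of \citet{Vo09} to all $d$, $H$ and $p$ as above.  Section~4
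derives a first-order phase transition for subcritical focusing Gibbs
measures.

Apart from \citet{Vo09}, the closest results on such conditioned
processes are those of \citet{ALS24} and \citet{ALW26}, who identify the
weak limits of Brownian motion and of the Ornstein--Uhlenbeck process
under an $L^2$-constraint.  For the uniform distribution on
finite-dimensional $\ell^p$-balls, where independent coordinates can be
used, the tails of the $\ell^q$-norm were studied by \citet{SZ90} and
\citet{KPT19}.  In the physics literature, \citet{NT18} and \citet{Me19}
explained anomalous large deviations of stationary Gaussian processes by
a single localised fluctuation.  Our proofs combine Cameron--Martin shifts
of small balls, as in \citet{KLL94}, with profile decompositions in the
spirit of \citet{Ge98}.  A decomposition of this kind was used for large
deviations of occupation measures by \citet{MV16}.

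%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section[Fields with Small Norm]{Fields with Small $L^p$-Norm}

In this section we prove matching large deviation bounds for $P_\eps$.
For $h$ in the Cameron--Martin space $\cH$ of $X$ define
\[
  I_\eps(h)=\frac12\|h\|_{\cH}^2
    +\kappa\Bigl(\bigl(\eps-\|h\|_p^p\bigr)^{-\beta}-\eps^{-\beta}\Bigr),
\]
with $I_\eps(h)=\infty$ if $\|h\|_p^p\ge\eps$.  To a speed $v=v(\eps)$ we
associate a height $a$ and a width $r$ by
\begin{equation}\label{scales}
  a^2r^{-2H}=v,\qquad a^pr^d=\eps\min(1,v\eps^\beta).
\end{equation}
The height is increasing in both $\eps$ and $v$, and
$a=\eps^{1/p}v^{1/\nu}$ for $v\le\eps^{-\beta}$.

\begin{theorem}\label{main}
  Assume $v/\log(1/\eps)\to\infty$ and let $\delta,\rho>0$.  Then the
  following bounds hold for all sufficiently small~$\eps$.
  \begin{itemize}
  \item[a)] For every $h\in\cH$ with $I_\eps(h)\le\rho v$,
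    \[
      P_\eps\bigl(\|X-h\|_\infty\le\delta a\bigr)
        \ge\exp\bigl(-I_\eps(h)-\delta v\bigr).
    \]
  \item[b)] With $P_\eps$-probability at least $1-\e^{-(\rho-\delta)v}$
    there is an $h\in\cH$ with $I_\eps(h)\le\rho v$ and
    $\|X-h\|_\infty\le\delta a$.
  \end{itemize}
\end{theorem}

The proof will show that a deviation consists of boundedly many spikes
of height $a$ and width~$r$.  The first term of $I_\eps$ is the cost of
forming them.  The second is the cost of fitting the rest of the field
into the part of $\eps$ which the spikes leave over.

\paragraph{Scaling.}
Until the proof of theorem~\ref{main} we only assume $v\to\infty$.  We
argue along sequences $\eps\downarrow0$, pass to subsequences when
necessary, and usually omit $\eps$ from the notation.  Put $L=1/r$ and
\[
  Y(x)=X(rx)/a=v^{-1/2}X^L(x),\qquad \Omega=[0,L]^d,\qquad
  U(f)=\int_\Omega|f|^p .
\]
By \eqref{scales}, $L\to\infty$ and $\log L=O(\log(v/\eps))$.  Norms of
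rescaled functions are taken over $\Omega$.  We write $\|\cdot\|_L$ and
$\langle\cdot,\cdot\rangle_L$ for the Cameron--Martin norm and inner
product of $X^L$, so that $\langle g,Y\rangle_L$ is Gaussian with variance
$\|g\|_L^2/v$.  The conditioning event is $U(Y)\le\tau$, where
$\tau=\max(1,1/(v\eps^\beta))$, and $I_\eps/v$ becomes
\[
  I(h)=\frac12\|h\|_L^2+\psi(U(h)),\qquad
  \psi(m)=\frac{\kappa}{v\eps^\beta}\bigl((1-m/\tau)^{-\beta}-1\bigr),
\]
with $\psi(m)=\infty$ for $m\ge\tau$.  Since $\psi(m)\ge\kappa\beta m$ for
$m\ge1$, a bound on $I(h)$ bounds both $\|h\|_L$ and $U(h)$.

We may assume that $v\eps^\beta$ converges in $[0,\infty]$.  Then
$\tau\to\tau_*\in[1,\infty]$, and $\psi\to\psi_*$ locally uniformly on
$(-\infty,\tau_*)$.  In particular $\psi_*(m)=\kappa\beta m$ if
$v\eps^\beta\to0$.  Extend $\psi_*$ to $\tau_*$ by left continuity, and by
$\infty$ beyond.  From \eqref{ratio} we get
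\begin{equation}\label{mass}
  \limsup\frac1v\log\frac{P(U(Y)\le\tau-m)}{P(U(Y)\le\tau)}\le-\psi_*(m),
\end{equation}
with convergence to the right-hand side for $m<\tau_*$.

\paragraph{Profiles.}
For continuous $f\colon\R^d\to\R^n$ define the energy
\[
  \cE(f)=\sup_\ell\bigl(2\ell(f)-V(\ell)\bigr).
\]
Here $\ell$ runs over finite linear combinations of increments of the
components, and $V(\ell)$ is the variance of $\ell(X)$ in case~(F).  Thus
$\cE(f)$ is the squared Cameron--Martin norm of $f-f(0)$ in that case.  We
write $\cE(f,g)$ for the bilinear form.  For $f\in L^2$ we have
$\cE(f)=(2\pi)^{-d}\int|\hat f|^2/\varphi$, and for Brownian motion
$\cE(f)=\int|f'|^2$.

A \emph{frame} is a family of points $x_1,\dots,x_k\in\Omega$, depending
on $\eps$, whose mutual distances tend to infinity.  In case~(F) we also
require that each coordinate of each point is always $0$, is always $L$,
or has diverging distance from both.  On any fixed ball $B_R$, the set
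$\Omega-x_i$ then eventually agrees with a cone $\cC^i$.  This cone is a
product of lines and half-lines, and is $\R^d$ in case~(P).  Any finite
family of sequences of points stays, along a subsequence, within bounded
distance of a frame.

A \emph{profile} at $x_i$ is a continuous function
$f_i\colon\R^d\to\R^n$, with $f_i(0)=0$ if we are in case~(F) and $x_i=0$.
Tuples $\bff=(f_1,\dots,f_k)$ of profiles carry the topology of locally
uniform convergence, and we put
\[
  I_*(\bff)=\frac12\sum_i\cE(f_i)
     +\psi_*\Bigl(\sum_i\int_{\cC^i}|f_i|^p\Bigr).
\]
The $H$-H\"older constant of a function is at most a multiple of
$\cE(\cdot)^{1/2}$, and likewise of $\|\cdot\|_L$.  If $f$ has H\"older
constant $K$ and $|f(x)|\ge\delta$ at a point $x$ of one of the cones
$\cC$, then
\begin{equation}\label{ball}
  \int_{\cC\cap B_u(x)}|f|^p\ge c\,\delta^pu^d
  \qquad\text{for } u\le(\delta/2K)^{1/H}.
\end{equation}
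The same holds with $\Omega$ in place of $\cC$, if $u\le L/2$.

Fix a smooth $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$ and write
$f^R=(1-1/R)\chi(\cdot/R)f$ for $R>1$.

\begin{lemma}\label{energy}
  \begin{itemize}
  \item[a)] If $\cE(f)<\infty$, then $\cE(f-f^R)\to0$ as $R\to\infty$.
  \item[b)] Let $g_1,\dots,g_k$ be compactly supported profiles of finite
    energy on a frame, and let $g=\sum_ig_i(\cdot-x_i)$, periodised in
    case~(P).  Then $\|g\|_L^2\to\sum_i\cE(g_i)$.
  \item[c)] In this situation, for every $\eta>0$ there are finite
    combinations of increments $\ell_i$ with
    $|\cE(g_i,f)-\ell_i(f)|\le\eta\,\cE(f)^{1/2}$ for all $f$ of finite
    energy, such that $\ell(h)=\sum_i\ell_i(h(x_i+\cdot))$ eventually
    satisfies $|\langle g,h\rangle_L-\ell(h)|\le\eta\|h\|_L$ for all $h$.
    Thus $\langle g,Y\rangle_L-\ell(Y)$ has variance at most $\eta^2/v$.
  \end{itemize}
\end{lemma}

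\begin{proof}
a) We have $f(x)=f(0)+\int(\e^{i\xi\cdot x}-1)u(\xi)\,d\xi$, where
$\int|u|^2/\varphi$ is a multiple of $\cE(f)$.  The frequencies
$|\xi|\le1$ contribute a smooth function, and the others contribute a
constant plus a function in the $L^2$-Sobolev space of order $H+d/2$.
The corresponding local norms are bounded by $C\cE(f)^{1/2}$, and so
$\cE(\chi f)\le C(\cE(f)+|f(0)|^2)$.  By scaling,
$\cE(f^R)\le C(\cE(f)+R^{-2H}|f(0)|^2)$.  The claim holds for Schwartz
functions, which are dense for the seminorm $\cE^{1/2}$, and this bound
extends it to all $f$.

b) For large $|y|$ we have $\cE(g_i,g_j(\cdot+y))=O(|y|^{-2d-2H})$,
because $1/\varphi$ is a multiple of $|\xi|^{d+2H}$.  In case~(F) we
eventually have $g(0)=0$ and $\|g\|_L^2=\cE(g)$, which gives the claim.
In case~(P) it follows from Poisson summation: in terms of the
unperiodised sum,
$\|g\|_L^2=L^{-2d-2H}|\int g|^2+\sum_{z\in\Z^d}\cE(g,g(\cdot+Lz))$.

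c) It suffices to treat $k=1$.  The squared norm of the functional
$\langle g,\cdot\rangle_L-\ell$ is
$\|g\|_L^2-2\ell(g)+\operatorname{Var}\ell(X^L)$.  This tends to
$\cE(g_1)-2\ell_1(g_1)+V(\ell_1)$, which is the squared norm of
$\cE(g_1,\cdot)-\ell_1$.  By the definition of $\cE$, it can be made
arbitrarily small.
\end{proof}

The next lemma is the central step.  We subtract a spike from the field
and compare the Cameron--Martin density with the mass which is set free.

\begin{lemma}\label{local}
  For every frame, $\bY=(Y(x_i+\cdot))_{i\le k}$ is exponentially tight
  under $P_\eps$ at speed $v$.  If $I_*(\bff)>\rho$, then $\bff$ has a
  neighbourhood $N$ with $P_\eps(\bY\in N)\le\e^{-\rho v}$ for small
  $\eps$.  Consequently
  $\limsup v^{-1}\log P_\eps(\bY\in F)\le-\inf_FI_*$ for closed sets~$F$.
\end{lemma}

\begin{proof}
Suppose that $\langle g,Y\rangle_L\ge u$ and $U(Y-g)\le U(Y)-m$ on an
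event $A$.  The Cameron--Martin formula gives
\begin{equation}\label{shift}
  P_\eps(A)\le\exp\Bigl(-v\bigl(u-\tfrac12\|g\|_L^2\bigr)\Bigr)
     \frac{P(U(Y)\le\tau-m)}{P(U(Y)\le\tau)} .
\end{equation}

We first prove exponential tightness.  On balls of fixed radius, the
$H/2$-H\"older seminorms of $X^L$ have uniformly Gaussian tails, and by
\eqref{dom} these bounds persist under $P_\eps$.  So it remains to control
$Y(x)$ for $x=x_i$, where we may exclude the pinned point of case~(F).
Fix $M$.  Let $g=R^H\chi((\cdot-x)/R)\,\mathbf u$, where $\mathbf u$ is one
of the $2n$ signed coordinate vectors.  The limit of $\|g\|_L$ does not
depend on $R$.  By \eqref{dom} there is a $K$, independent of $R$, such
that outside an event of probability $\e^{-Mv}$ the oscillation of $Y$ on
$B_{2R}(x)$ is at most $KR^H$ and $\langle g,Y\rangle_L\ge-K$.

Suppose in addition that $\mathbf u\cdot Y(x)\ge|Y(x)|/\sqrt n$ and that
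$|Y(x)|$ exceeds a sufficiently large constant, depending on $K$ and $R$.
Then $|Y-g|^p\le|Y|^p-|g|/(2\sqrt n)$ everywhere, and so
$U(Y-g)\le U(Y)-cR^{d+H}$.  By \eqref{shift} and \eqref{mass}, this event
has probability at most $\e^{-Mv}$ if $R$ is large.  Summing over
$\mathbf u$ proves exponential tightness.

Now fix $\bff$.  If $\cE(f_i)=\infty$ for some $i$, there are functionals
$\ell$ with $\ell(f_i)=2$ and $V(\ell)$ arbitrarily small.  By
\eqref{dom} we can take for $N$ the set where $\ell$, applied to the
$i$-th profile, exceeds~$1$.

Otherwise form $g$ from $g_i=f_i^R$ and put
$m_R=\sum_i\int_{\cC^i}(|f_i|^p-|f_i-g_i|^p)$.  Let $\eta,M>0$.  By
lemma~\ref{energy}c) and \eqref{dom} we can choose the $\ell_i$ such that
\[
  \sum_i|\ell_i(f_i)-\cE(g_i,f_i)|\le\eta,\qquad
  P_\eps\bigl(|\langle g,Y\rangle_L-\ell(Y)|>\eta\bigr)\le\e^{-Mv}.
\]
For large $L$, both $\ell(Y)$ and $U(Y)-U(Y-g)$ are fixed continuous
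functions of $\bY$.  If $N$ is small enough, then outside the exceptional
event we may therefore apply \eqref{shift} to $\{\bY\in N\}$, with
$u=\sum_i\cE(g_i,f_i)-3\eta$ and $m=m_R-\eta$.  The resulting exponential
rate is at least
\[
  \sum_i\Bigl(\cE(g_i,f_i)-\frac12\cE(g_i)\Bigr)-3\eta+\psi_*(m_R-\eta).
\]
As $R\to\infty$, the numbers $m_R$ tend to $\sum_i\int_{\cC^i}|f_i|^p$
from below, also when this sum is infinite.  By lemma~\ref{energy}a) and
the left continuity of $\psi_*$, the rate exceeds $\rho$ for large $R$ and
small $\eta$.  Taking $M>\rho$ gives the required neighbourhood.  The
bound for closed sets follows by covering compact sets.
\end{proof}

By \eqref{ball}, $I_*$ is bounded away from zero on the profiles which
reach height $\delta$ on their cone.  Applying the lemma to a worst
sequence of points, we get, for all $R,\delta>0$,
\begin{equation}\label{quiet}
  \limsup\frac1v\log\,\sup_{x\in\Omega}
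  P_\eps\Bigl(\sup_{\Omega\cap B_R(x)}|Y|\ge\delta\Bigr)<0 .
\end{equation}
If $v\gg\log(1/\eps)$, then $L=\e^{o(v)}$, and a union bound gives
\begin{equation}\label{allquiet}
  \limsup\frac1v\log P_\eps\bigl(\|Y\|_\infty\ge\delta\bigr)<0 .
\end{equation}

\begin{lemma}\label{profiles}
  Let $h=h_\eps$ satisfy $\|h\|_L^2\to w<\infty$ and $U(h)\to m<\infty$.
  Along a subsequence there are at most countably many points $x_i$, each
  finite subfamily forming a frame, and profiles $f_i=\lim h(x_i+\cdot)$
  with
  \[
    \sum_i\cE(f_i)\le w,\qquad \sum_i\int_{\cC^i}|f_i|^p\le m .
  \]
  For every $\delta>0$ there are $k$ and $R$ such that eventually
  $|h|\le\delta$ on $\Omega\setminus\bigcup_{i\le k}B_R(x_i)$.
\end{lemma}

\begin{proof}
The functions $h$ are uniformly H\"older continuous.  By \eqref{ball} they
are uniformly bounded on $\Omega$, and for each $j$ the set
$\{x\in\Omega:|h(x)|\ge1/j\}$ is covered by a bounded number of unit
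balls.  Pass to a diagonal subsequence along which all distances between
centres, and between centres and faces, are either bounded or divergent.
Choose one centre from each cluster and move it onto the faces which are
at bounded distance from it.  This gives the $x_i$, and the
Arzel\`a--Ascoli theorem gives the $f_i$.  The last statement and the
bound on the masses follow at once.

The definition of $\cE$ gives $\cE(f_i)\le w$.  Form $g$ from
$f_1^R,\dots,f_k^R$.  By lemma~\ref{energy}, the inequality
$\|h\|_L^2\ge2\langle g,h\rangle_L-\|g\|_L^2$ turns in the limit into
$w\ge\sum_{i\le k}(2\cE(f_i^R,f_i)-\cE(f_i^R))$.  Now let $R\to\infty$ and
then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
It is enough to prove the bounds with distance $3\delta$, along a
subsequence of any given sequence.

a) Let $h=h_\eps$ satisfy $I(h)\le\rho$, apply lemma~\ref{profiles}, and
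form $g$ from $f_1^R,\dots,f_k^R$.  For large $k$ and $R$ we eventually
have $\|g-h\|_\infty\le2\delta$ and $U(g)\le(1-1/R)m$.  The function $g$
is bounded and its support has bounded volume.  Hence
$\|Y\|_\infty\le\eta\le1$ implies $U(Y+g)\le U(Y)+m'$, where
$m'=(1-1/R)m+C\eta$.  Choose $\eta<\delta$ so small that $m'<\tau_*$.  The
Cameron--Martin formula and Jensen's inequality on a symmetric set give
\[
  P\bigl(\|Y-g\|_\infty\le\eta,\ U(Y)\le\tau\bigr)
  \ge\e^{-v\|g\|_L^2/2}\,
     P\bigl(\|Y\|_\infty\le\eta,\ U(Y)\le\tau-m'\bigr).
\]
We apply \eqref{allquiet} with the same speed and with $\eps(1-m'/\tau)$
in place of $\eps$, which only decreases~$a$.  It shows that the last
probability is asymptotic to $P(U(Y)\le\tau-m')$.  Use \eqref{mass}, and
let $\eta\downarrow0$ and then $R\to\infty$, to obtain
\[
  \liminf\frac1v\log P_\eps\bigl(\|Y-h\|_\infty\le3\delta\bigr)
  \ge-\frac w2-\psi_*(m)\ge-\liminf I(h).
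\]

b) By \eqref{ball} there is a $k$, depending only on $\delta$ and $\rho$,
with the following property: no tuple with $I_*(\bff)\le\rho$ reaches
height $\delta$ at $k$ points of its cones, if points in the same cone are
at distance at least $1$.  Suppose that $|Y|\ge\delta$ at $k$ points of
$\Omega$ with mutual distances at least $1$.  Rounded to the integer
lattice, these points have $\e^{o(v)}$ possible positions.  The most
likely positions stay within bounded distance of a frame, and the event
then places $\bY$ in a closed set on which $I_*>\rho$.  By
lemma~\ref{local}, its total probability is at most $\e^{-\rho v+o(v)}$.

If there are no such points, then fewer than $k$ unit balls cover
$\{x\in\Omega:|Y(x)|\ge\delta\}$.  By the same union bound, it remains to
consider, for a frame and some $R_0$, the event
\[
  A=\Bigl\{\inf_{I(h)\le\rho}\|Y-h\|_\infty\ge3\delta,\quad
    |Y|\le\delta\text{ on }\Omega\setminus\bigcup_iB_{R_0}(x_i)\Bigr\}.
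\]
Let $I_*(\bff)<\rho$ and form $g$ from the $f_i^R$ with $R\ge R_0$ large.
Then eventually $I(g)<\rho$.  If $|Y(x_i+\cdot)-f_i|<\delta$ on $B_{2R}$
for all $i$, the second condition in $A$ gives
$\|Y-g\|_\infty\le2\delta$, which contradicts the first.  So $\bff$ has a
neighbourhood which, for small $\eps$, does not contain $\bY$ on $A$.  By
lemma~\ref{local}, every other $\bff$ has a neighbourhood of probability
at most $\e^{-(\rho-\delta/2)v}$.  Exponential tightness and a finite
cover complete the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Stronger Norms}

In this section we study $\|X\|_q$ under $P_\eps$ for $p<q\le\infty$.  Let
$\theta=\alpha(1-p/q)$ and $\cC_j=\R^j\times[0,\infty)^{d-j}$.  Denote by
$G_{q,j}$ the best constant in the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
  \|f\|_{L^q(\cC_j)}\le G_{q,j}\,\cE(f)^{\theta/2}\,
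     \|f\|_{L^p(\cC_j)}^{1-\theta}.
\end{equation}
The constant is finite by \eqref{ball} and interpolation, and the
inequality is invariant under dilations and scalar multiples.  Translating
the functions $f^R$ shows that $G_{q,j}$ is non-increasing in $j$.  We put
$G=G_{q,0}$ in case~(F) and $G=G_{q,d}$ in case~(P).

Let $S_j$ be the infimum of $\frac12\cE(f)+\kappa\beta\int_{\cC_j}|f|^p$
over all $f$ with $\sup_{\cC_j}|f|\ge1$.  Optimising in \eqref{GN} gives
\[
  S_j^{-1/\nu}=G_{\infty,j}\,(\nu\alpha)^{\alpha/2}
    \Bigl(\frac{\nu(1-\alpha)}{p\kappa\beta}\Bigr)^{(1-\alpha)/p}.
\]

\begin{theorem}\label{typical}
  The following limits hold in $P_\eps$-probability as $\eps\downarrow0$.
  \begin{itemize}
  \item[a)] For $1\le p<\infty$,
    \[
      \frac{\|X\|_\infty}{\eps^{1/p}(\log1/\eps)^{1/\nu}}
      \longrightarrow\max_j\Bigl(\frac{j}{pHS_j}\Bigr)^{1/\nu},
    \]
    where $1\le j\le d$ in case~(F) and $j=d$ in case~(P).
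  \item[b)] For $1<p<q<\infty$,
    \[
      \eps^{-q/p}\|X\|_q^q\longrightarrow
      c_q=\inf\{t^q:\Sigma(1,t)=\kappa\}\in[1,\infty).
    \]
  \end{itemize}
\end{theorem}

The maximum over $j$ reflects a competition between the faces of $D$.
Spikes on faces of low dimension are at least as cheap as those in the
interior, but they have fewer possible positions.

\begin{proof}
a) Take $v=c\log(1/\eps)$, so that $\psi_*(m)=\kappa\beta m$ and
$\log L\sim v/(cpH)$.  Assume first that $cS_j>j/(pH)$ for all $j$.  Cover
$\Omega$ by unit cubes.  In case~(F), say that a cube has class $j$ if
exactly $j$ coordinates of its centre are further than $\log L$ from
$\{0,L\}$; in case~(P) all cubes have class $d$.  There are $L^{j+o(1)}$
cubes of class $j$.  The one on which $|Y|$ is most likely to reach $1$
stays near a frame whose cone is congruent to $\cC_{j'}$ for some
$j'\ge j$.  By lemma~\ref{local}, the class contributes at most
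$L^{j'}\e^{-vS_{j'}+o(v)}\to0$ to $P_\eps(\|Y\|_\infty\ge1)$.

Now assume $cS_j<j/(pH)$ for some $j$.  Choose a compactly supported $g$
with $\sup_{\cC_j}|g|>1$ such that, with $m=\int_{\cC_j}|g|^p$, the number
$S=\frac12\cE(g)+\kappa\beta m$ still satisfies $cS<j/(pH)$.  Place
$K\ge c'L^j$ translates $g_1,\dots,g_K$ with disjoint supports along the
middle part of a $j$-dimensional face of $\Omega$.  Let
$A=\{\|Y\|_\infty\le1\}$, and let $A_i$ be the event that $|Y|\le\eta$ on
$\Omega\cap\operatorname{supp}g_i$ and $|\langle g_i,Y\rangle_L|\le\eta$.
By \eqref{quiet} and \eqref{dom}, $\min_iP_\eps(A_i)\to1$.

For small $\eta$ the sets $g_i+(A\cap A_i\cap\{U\le\tau\})$ are disjoint,
because a function in the $i$-th set exceeds $1$ on the support of $g_i$
and nowhere else in $\Omega$.  All these sets lie in
$\{U\le\tau+m+C\eta\}$.  The Cameron--Martin formula and \eqref{mass} give
\[
  \sum_{i\le K}P_\eps(A\cap A_i)\le\exp\bigl(v(S+C\eta+o(1))\bigr).
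\]
For small $\eta$ the right-hand side is $o(K)$, and hence $P_\eps(A)\to0$.
Since $a=\eps^{1/p}v^{1/\nu}$, the two bounds prove a).

b) We use uniform convexity in the manner of \citet{GM87}.  For $p>1$ and
$y,y'\in\R^n$,
\[
  \frac{|y|^p+|y'|^p}2-\Bigl|\frac{y+y'}2\Bigr|^p
  \ge c\,|y-y'|^2(|y|+|y'|)^{p-2}
  \ge c'\bigl(|y|^{p/2}-|y'|^{p/2}\bigr)^2 .
\]
Put $T_K(f)=(\int_D\min(|f|,K)^q)^{1/2}$.  The map
$u\mapsto\min(u,K^{p/2})^{q/p}$ has Lipschitz constant $CK^{(q-p)/2}$.
Hence, if $\|f\|_p^p,\|f'\|_p^p\le\eps$ and $T_K(f')-T_K(f)\ge u>0$, then
$\|(f+f')/2\|_p^p\le\eps-cK^{p-q}u^2$.  Log-concavity and \eqref{ratio}
give, for small $\eps$ and all $t$, $u>0$ and $K>0$,
\begin{equation}\label{conc}
  P_\eps\bigl(T_K(X)\le t\bigr)\,P_\eps\bigl(T_K(X)\ge t+u\bigr)
  \le\exp\bigl(-c\,\eps^{-\beta-1}K^{p-q}u^2\bigr).
\end{equation}

Estimate \eqref{quiet} holds however slowly $v$ diverges.  The variables
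$\eps^{-1/p}X(x)$ are therefore tight as $\eps\downarrow0$, uniformly in
$x\in D$.  Their laws are log-concave, so all their moments are uniformly
bounded \citep{Bo74}.  Let $W=\eps^{-q/p}\|X\|_q^q$ and
$W_K=\int_D\min(\eps^{-1/p}|X|,K)^q$.  Then $W$ is tight, which gives
$c_q<\infty$, and the $P_\eps$-mean of $W-W_K$ is at most $C/K$.  We also
have $c_q\ge1$, because $\Sigma(1,t)\ge\Sigma(t,\infty)=\kappa t^{-d/H}$.

For $x<c_q$, theorem~\ref{small} gives $P_\eps(W\le x)\to0$.  Suppose
that $c_q<x_0<x_1<x_2$ and that $P_\eps(W\ge x_2)\ge\eta>0$ along a
sequence.  For large $K$ we then have $P_\eps(W_K\ge x_1)\ge\eta/2$, and
\eqref{conc}, with $K\eps^{1/p}$ in place of $K$, yields
\[
  P_\eps(W\le x_0)\le P_\eps(W_K\le x_0)
  \le\frac2\eta\exp(-c\,\eps^{-\beta}).
\]
This contradicts $\Sigma(1,x_0^{1/q})=\kappa$.
\end{proof}

We now turn to the upper tails.  Define
\[
  \Gamma_q(\eps,z)=\inf_{0<m<\eps}\Bigl\{
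     \frac12\Bigl(\frac{z}{m^{(1-\theta)/p}}\Bigr)^{2/\theta}
     +\kappa\bigl((\eps-m)^{-\beta}-\eps^{-\beta}\bigr)\Bigr\}.
\]
An \emph{extremal spike} is a function $x\mapsto f(x-y)$ on $D$, where
$y\in D$ and $f$ gives non-trivial equality in \eqref{GN}, with constant
$G$, on the tangent cone $\cC$ of $D$ at $y$.  Its \emph{mass} is
$\int_\cC|f|^p$.  In case~(P) we read $x-y$ in $[-1/2,1/2)^d$.

\begin{theorem}\label{tails}
  Let $b=b(\eps)>0$ and consider either of the following situations.
  \begin{itemize}
  \item[a)] $1\le p<q=\infty$,\quad
    $b/(\eps^{1/p}(\log1/\eps)^{1/\nu})\to\infty$,\quad and
    $A_\eps=\{\|X\|_\infty\ge b\}$.
  \item[b)] $1<p<q<\infty$,\quad $\liminf b/\eps^{1/p}>0$,\quad and
    $A_\eps=\{\|X\|_q^q\ge c_q\eps^{q/p}+b^q\}$.
  \end{itemize}
  Then, as $\eps\downarrow0$,
  \[
    -\log P_\eps(A_\eps)\sim\Gamma_q(\eps,b/G).
  \]
  Under $P_\eps(\,\cdot\mid A_\eps)$, the uniform distance from $X$ to the
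  set of extremal spikes, divided by $\|X\|_\infty$, tends to zero in
  probability.
\end{theorem}

Note that there is no upper restriction on $b$.  If $b$ is of order
$\eps^{1/p}$ in b), then $\Gamma_q$ is of order
$\eps^{-\beta\nu/(\nu+q-p)}$.  Exceeding the typical value of $\|X\|_q$ by
a fixed factor is thus much cheaper than falling short of it, which costs
order $\eps^{-\beta}$ by theorem~\ref{small}.

\begin{proof}
Choose $v$ such that $ar^{d/q}=b$.  In both situations
$v\gg\log(1/\eps)$.  Put
\[
  J(z)=\inf\Bigl\{\frac w2+\psi_*(m)\Bigm|
         Gw^{\theta/2}m^{(1-\theta)/p}\ge z\Bigr\}.
\]
For $z>0$ this function is positive, finite and continuous.  By
\eqref{scales} and the convergence of $\psi$ we have
$\Gamma_q(\eps,b/G)/v\to J(1)$.

We first solve the deterministic problem.  Take $h$ as in
lemma~\ref{profiles}, with $\|h\|_q\to z$.  Let $w_i$ be the energy of
$f_i$, and let $m_i$ and $z_i$ be its mass and its $L^q$-norm on $\cC^i$.
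For $q=\infty$ we have $z=\max_iz_i$.  For $q<\infty$ we have
$z^q=\sum_iz_i^q$, because the set $\{|h|\le\delta\}$ contributes at most
$\delta^{q-p}U(h)$.  By \eqref{GN},
$z_i\le Gw_i^{\theta/2}m_i^{(1-\theta)/p}$.  Since $q(1-\theta)/p>1$, we
obtain
\begin{equation}\label{one}
  z\le Gw^{\theta/2}m^{(1-\theta)/p},\qquad\text{and so}\qquad
  \liminf I(h)\ge\frac w2+\psi_*(m)\ge J(z).
\end{equation}
If $z>0$, equality in the first bound requires that one profile, say
$f_1$, has energy $w$ and mass $m$ and is extremal.  The other profiles
then vanish on their cones, and $\|h-f_1(\cdot-x_1)\|_\infty\to0$.  This
is the case whenever $z\ge1$ and $\limsup I(h)\le J(1)$, since otherwise
we could decrease $w$ in the definition of $J(1)$.

Conversely, take an almost extremal function for the constant $G$, rescale
it, cut it off by lemma~\ref{energy}, and place it at the corner
$(L,\dots,L)$.  For all $z,\eta>0$ this gives functions $g$ with
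$\|g\|_q\ge z$ and $\limsup I(g)\le J(z)+\eta$.

In situation a), both assertions now follow from theorem~\ref{main}.
Indeed, part a) of that theorem, applied to $g$, and part b), combined with
\eqref{one}, give $P_\eps(A_\eps)=\e^{-vJ(1)+o(v)}$.  Part b) then shows
that, given $A_\eps$ and with probability tending to one, $Y$ is within
$o(1)$ of a function $h$ with $I(h)\le J(1)+o(1)$ and
$\|h\|_q\ge1-o(1)$.  We have just seen that such functions are close to
extremal spikes whose height is bounded away from zero.

In situation b) we have $A_\eps=\{\|Y\|_q^q\ge\bar c+1\}$, where
$\bar c=c_q\eps^{q/p}/b^q$ is bounded.  The same argument applies once we
have shown the following: for all $\eta,M>0$ there is a $\delta'>0$ such
that, outside an event of probability $\e^{-Mv}$,
\begin{equation}\label{split}
  I(h)\le M\text{ and }\|Y-h\|_\infty\le\delta'
  \quad\Longrightarrow\quad
  \bigl|\,\|Y\|_q^q-\bar c-\|h\|_q^q\bigr|\le3\eta .
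\end{equation}
Write $\|f\|_q^q=F_1(f)+F_2(f)$, where
$F_1(f)=\int_\Omega\min(|f|,\delta)^q$ and
$F_2(f)=\int_\Omega(|f|^q-\delta^q)_+$.  If $v\ge\eps^{-\beta}$, then
$\bar c\to0$ and $F_1(Y)\le\delta^{q-p}$.  If $v\le\eps^{-\beta}$, then
$F_1(Y)-\bar c\to0$ in probability, by \eqref{allquiet} and
theorem~\ref{typical}b).  Two applications of \eqref{conc} with
$K=\delta a$ then give
\[
  P_\eps\bigl(|F_1(Y)-\bar c|>\eta\bigr)
    \le4\exp\bigl(-c_\eta\delta^{p-q}v\bigr)
\]
for small $\eps$, with $c_\eta>0$ independent of $\delta$.  In either case
we can fix $\delta$ such that $|F_1(Y)-\bar c|\le\eta$ outside an event of
probability $\e^{-Mv}$, and such that $F_1(h)\le\delta^{q-p}U(h)\le\eta$
whenever $I(h)\le M$.  For $\delta'\le\delta/2$ the integrands of $F_2(Y)$
and $F_2(h)$ vanish outside $\{|h|\ge\delta/2\}$.  This set has bounded
volume and $h$ is bounded, so $|F_2(Y)-F_2(h)|\le\eta$ for small
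$\delta'$.  This proves \eqref{split}.
\end{proof}

In the topology of pointwise convergence the spikes shrink to points.
For $t\in D$ let $K_t$ be the best constant in
$|f(0)|\le K_t\,\cE(f)^{\alpha/2}\|f\|_{L^p(\cC)}^{1-\alpha}$, where $\cC$
is the tangent cone of $D$ at~$t$.

\begin{corollary}\label{pointwise}
  Let $1\le p<\infty$.  Consider the space of all maps
  $\omega\colon D\to\R^n$, with $\omega_0=0$ in case~(F), under pointwise
  convergence.  Under $P_\eps$ the field $\eps^{\beta/\nu-1/p}X$ satisfies
  the LDP on this space with speed $\eps^{-\beta}$ and good rate function
  \[
    \omega\mapsto\Gamma_\infty\Bigl(1,\
      \Bigl(\sum_{t\in D}|\omega_t/K_t|^\nu\Bigr)^{1/\nu}\Bigr).
  \]
\end{corollary}

\begin{proof}
Take $v=\eps^{-\beta}$.  For distinct $t_1,\dots,t_k$ the points
$x_i=Lt_i$ form a frame.  By lemma~\ref{local} and theorem~\ref{main}a),
the vector $(Y(x_i))_i$ satisfies the LDP with rate
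$\inf\{I_*(\bff):f_i(0)=\omega_{t_i}\}$.  The exponents $\nu\alpha/2$ and
$\nu(1-\alpha)/p$ add up to one.  For profiles of total energy $w$ and
total mass $m$, H\"older's inequality therefore gives
$\sum_i|\omega_{t_i}/K_{t_i}|^\nu\le w^{\nu\alpha/2}m^{\nu(1-\alpha)/p}$.
Almost extremal profiles, with energies and masses proportional to
$|\omega_{t_i}/K_{t_i}|^\nu$, come arbitrarily close to equality.  This
identifies the finite-dimensional rate functions, and the
Dawson--G\"artner theorem \citep[theorem~4.6.1]{DZ98} gives the claim.
\end{proof}

For scalar Brownian motion and $p=2$ we have $\nu=2$ and $\kappa=1/8$,
together with $K_t^2=1$ for $0<t<1$ and $K_1^2=2$.  In this case the
factor $\eps^{\beta/\nu-1/p}$ equals $1$, and the rate function is
$\bigl((1+2\sum_{0<t<1}\omega_t^2+\omega_1^2)^2-1\bigr)/8$.  This is
theorem~2 of \citet{Vo09} on the unit interval.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

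\section{A First-Order Phase Transition}

In this section we add a focusing interaction, which rewards a large
$L^q$-norm.  For Brownian loops with an $L^2$-cut-off such measures were
introduced by \citet{LRS88} as Gibbs measures for the nonlinear
Schr\"odinger equation, and their simulations suggested a phase
transition.  \citet{Ri02} analysed a strongly focusing large-volume limit.
\citet{TW23} proved that a transition occurs on large circles when the
interaction is suitably scaled.  A first-order transition for a lattice
model was found by \citet{CK12}.  The results above yield the exact
position and the order of the transition in the limit of small cut-off.

Let $1<p<q<\infty$ and assume the subcriticality condition
$\sigma=q\theta/2<1$.  For $\lambda>0$ define
\[
  dQ_{\eps,\lambda}=\frac1{Z_{\eps,\lambda}}
    \exp\bigl(\lambda\eps^{-\beta}\|X\|_q^q/b_\eps^q\bigr)\,dP_\eps,
  \qquad b_\eps=\eps^{(1-\theta)/p-\beta\theta/2},
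\]
where $Z_{\eps,\lambda}$ is the normalising constant.  We use the speed
$v=\eps^{-\beta}$, so that $a=\eps^{1/p-\beta/\nu}$, $ar^{d/q}=b_\eps$
and $\psi(m)=\kappa((1-m)^{-\beta}-1)$.  Put
\[
  \zeta=\frac{q(1-\theta)}{p(1-\sigma)}>1,\qquad
  A(\lambda)=\frac{1-\sigma}{2\sigma}
     \bigl(2\sigma\lambda G^q\bigr)^{1/(1-\sigma)},
\]
and define $\lambda_c\in(0,\infty)$ by
$A(\lambda_c)=\min_{0<m<1}\psi(m)/m^\zeta$.

\begin{theorem}\label{phase}
  Let $1<p<q<\infty$ and $\sigma<1$.  Then
  \[
    \lim_{\eps\downarrow0}\eps^\beta\log Z_{\eps,\lambda}
      =\max_{0\le m<1}\bigl(A(\lambda)m^\zeta-\psi(m)\bigr).
  \]
  \begin{itemize}
  \item[a)] If $\lambda<\lambda_c$, then $\|X\|_\infty/a\to0$ in
    $Q_{\eps,\lambda}$-probability.
  \item[b)] If $\lambda>\lambda_c$, then the maximum is attained at a
    unique point $m_\lambda$, and $m_\lambda>(\zeta-1)/(\zeta+\beta)$.
    With $Q_{\eps,\lambda}$-probability tending to one, $X$ is within
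    uniform distance $o(a)$ of an extremal spike of mass $m_\lambda\eps$
    and height of order~$a$.
  \end{itemize}
\end{theorem}

\begin{proof}
We have $\|Y\|_q=\|X\|_q/b_\eps$ and $\eps^{1/p}=o(b_\eps)$.  Let
$J(z)=\Gamma_q(1,z/G)$.  Theorem~\ref{tails} holds for arbitrary sequences
of levels, and so it gives $-\log P_\eps(\|Y\|_q\ge z)\sim vJ(z)$
uniformly in $z\ge z_0$, for every $z_0>0$.  The function $J$ is
continuous and strictly increasing with $J(0)=0$.  Hence $\|Y\|_q$
satisfies the LDP with rate function $J$.  Since
$J(z)\ge\frac12(z/G)^{2/\theta}$ and $q<2/\theta$, the uniform estimate
also verifies the tail condition of Varadhan's lemma
\citep[theorem~4.3.1]{DZ98}.  Therefore
\[
  \lim\frac1v\log Z_{\eps,\lambda}
  =\max_{z\ge0}\bigl(\lambda z^q-J(z)\bigr)
  =\max_{w,m}\Bigl(\lambda G^qw^\sigma m^{q(1-\theta)/p}
       -\frac w2-\psi(m)\Bigr),
\]
and under $Q_{\eps,\lambda}$ the norm $\|Y\|_q$ concentrates at the
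maximising values of $z$.  For given $m$ the maximum over $w$ is attained
at a unique point and equals $A(\lambda)m^\zeta-\psi(m)$.

a) For $\lambda<\lambda_c$ the only maximiser is $z=0$.  Since
$Z_{\eps,\lambda}\ge1$, we have
\[
  Q_{\eps,\lambda}\bigl(\|Y\|_\infty\ge\delta,\ \|Y\|_q\le\eta\bigr)
  \le\e^{v\lambda\eta^q}P_\eps\bigl(\|Y\|_\infty\ge\delta\bigr).
\]
For small $\eta$ this tends to zero by \eqref{allquiet}.

b) For $\lambda>\lambda_c$ the maximum is positive.  The derivative with
respect to $m$ has the sign of
$A(\lambda)\zeta m^{\zeta-1}(1-m)^{\beta+1}-\kappa\beta$.  This function
is negative at $0$ and at $1$, and is unimodal with mode
$(\zeta-1)/(\zeta+\beta)$.  Its larger zero is thus the unique maximiser
$m_\lambda$.  Let $z_\lambda>0$ be the corresponding value of $z$.

On the event $|\|Y\|_q-z_\lambda|\le\eta$, whose probability tends to one,
the density $dQ_{\eps,\lambda}/dP_\eps$ is at most
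$\exp(v(J(z_\lambda)+C\eta+o(1)))$.  By theorem~\ref{main}b), with
$Q_{\eps,\lambda}$-probability tending to one, $Y$ is therefore within
$o(1)$ of a function $h$ with $I(h)\le J(z_\lambda)+o(1)$.  Since
$U(Y),U(h)\le1$, interpolation gives $\|h\|_q\to z_\lambda$.  Hence
equality holds throughout \eqref{one}, and $m=m_\lambda$.  As shown
there, $h$ is then close to a single extremal profile of this mass.
\end{proof}

\textbf{Example.}  Take case~(P) with $d=1$, $n=2$, $H=1/2$, $p=2$ and
$q=4$, and identify $\R^2$ with $\mathbb C$.  Up to a density $1+O(\eps)$,
which comes from the zeroth Fourier mode, $Q_{\eps,\lambda}$ is the Gibbs
measure of the focusing cubic Schr\"odinger equation on the circle of
length one.  It is formally proportional to
\[
  \exp\Bigl(-\frac12\int_0^1|u'|^2+\frac{\gamma}4\int_0^1|u|^4\Bigr)\,
  1_{\{\int_0^1|u|^2\le\eps\}}\,du,\qquad \gamma=4\lambda/\eps^2 .
\]
Here $\beta=1$, $\sigma=1/2$ and $\zeta=3$.  For planar Brownian motion
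the Laplace transform of the squared $L^2$-norm at $s$ is
$1/\cosh\sqrt{2s}$.  De~Bruijn's theorem \citep[theorem~1]{Vo09} and
theorem~\ref{small} thus give $\kappa=1/2$.  By \citet{Na41} we have
$G^4=1/\sqrt3$, and the extremal functions are the solitons
$c/\cosh((x-y)/s)$.  Hence $A(\lambda)=\lambda^2/6$, and
\[
  \frac{\lambda_c^2}6=\min_{0<m<1}\frac1{2m^2(1-m)}=\frac{27}8 .
\]
This gives $\lambda_c=9/2$ and
$m_\lambda=\frac12\bigl(1+\sqrt{1-4/\lambda}\bigr)$.  As $\eps\downarrow0$
with $\gamma\eps^2$ fixed, the transition therefore takes place at
$\gamma\eps^2=18$.  Below this value the field tends to zero uniformly in
probability.  Above it the field is uniformly close to one soliton, whose
share of the mass decreases to $2/3$ as $\gamma\eps^2\downarrow18$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
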